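# How Many Exceedance Counts Does Adaptive Tail Index Estimation Need in the Hall Class?

Claude

*Autonomous unpublished manuscript*

**Abstract** A tail index $\gamma$ from a known compact interval is estimated from the exceedances of $k$ thresholds, uniformly over Hall classes with relative remainder $O(x^{-\gamma\beta})$. The thresholds may be randomized and chosen sequentially after a small pilot sample. For unknown $\beta\in[\beta_-,\beta_+]$, the least number of thresholds giving the adaptive rate $(\log\log n/n)^{\beta/(2\beta+1)}$ in probability is shown to be asymptotic to $D\log n/\log\log\log n$, where $D=(2\beta_-+1)^{-1}-(2\beta_++1)^{-1}$. For bounded $k$ all attainable rate exponents are determined through the piercing number $M$ of a family of intervals. Accuracy in every $L_{2p}$-norm takes exactly $2M$ thresholds, and accuracy in probability takes exactly $\min(2M,M+2)$. For known $\beta$ we also find the minimax exponent for $k$ thresholds chosen in advance.

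## 1 Introduction

Data on insurance claims, incomes or network traffic often come as numbers of exceedances of a few thresholds. The theory of tail index estimation, beginning with Hill [7] and Hall [5], mostly assumes that the whole sample is available. If the tail equals $Cx^{-\gamma}(1+O(x^{-\gamma\beta}))$, the best rate is then $n^{-\beta/(2\beta+1)}$, see Hall and Welsh [6] and Drees [3].

Adaptation to unknown $\beta$ was studied in [1, 2, 4, 8], among others. Carpentier and Kim [2] showed that the rate becomes $(\log\log n/n)^{\beta/(2\beta+1)}$. Their estimator uses exceedance counts at a number of thresholds of order $\log n$. Fitting a power law to given bins is discussed in [12].

Politis, Vasiliev and Vorobeychikov [10] use only four counts. Two give a pilot estimator, which positions the other two. They treat a known second order parameter, derive bounds in the $L_{2p}$-norms, and deduce almost sure rates from them. They also propose extending the scheme to an unknown second order parameter with the optimal rate.

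In this paper we find how far such schemes can go. The pilot step cannot be dropped when the number of thresholds is bounded (Theorem 1). If $\beta$ ranges over an interval, a bounded number of thresholds always loses a power of $n$, however many stages are used, and we compute this power (Theorem 2). It can be smaller in probability than in high moments. Finally, we find the number of thresholds needed for the rate of [2], with its exact constant (Theorem 3). This number is $o(\log n)$. We know of no earlier lower bounds for this problem in terms of the number of thresholds.

The lower bounds are minimax bounds over classes in which only the size of the remainder is restricted. They do not apply to the parametric family with exactly two power terms.

The estimators use Lepski's comparison principle [9] and the idea of checking an identity at a random point, cf. [11]. The lower bounds use perturbations of a Pareto tail, as in [2, 6], and Yao's device [13] of fixing the internal randomness of a procedure.

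## 2 Adaptive estimation from exceedance counts

Fix $0<\gamma_-<\gamma_+$ and $A>0$. For a distribution function $F$ put $H(y)=-\log(1-F(e^y))$. The Hall class $\mathscr H_\beta$ consists of all $F$ such that
$$|H(y)-\ell_F(y)|\le Ae^{-\beta\gamma y},\qquad y\ge0, \tag{1}$$
for some line $\ell_F(y)=a+\gamma y$ with $|a|\le A$ and $\gamma\in[\gamma_-,\gamma_+]$. The model of [10] satisfies (1) with $\beta=\rho+1$ and $A$ large enough.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$. A *query at level* $y$ returns the set $\{i:X_i>e^y\}$, so that counts over any subsample are available. A *design with $k$ levels* makes at most $k$ queries and outputs an estimator $\hat\gamma_n$. Each level, and the output, is a measurable function of

- the earlier answers;
- an auxiliary random variable;
- an independent, exactly observed pilot sample from $F$, of a given size $m_n$ with $\log^2n\le m_n=n^{o(1)}$.

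A *stage* is a group of levels chosen before any of them is answered. The procedure of [10] is a design with four levels and two stages. Our estimators use only the sizes $N(y)$ of the returned sets and one count from the pilot.

Let $B\subset(0,\infty)$ be nonempty and let $0<\alpha(\beta)\le\beta/(2\beta+1)$ for $\beta\in B$. A sequence of designs *attains $\alpha$ in probability* if for all $\beta\in B$ and $\varepsilon>0$
$$\sup_{F\in\mathscr H_\beta}P_F\big(|\hat\gamma_n-\gamma|>n^{-\alpha(\beta)+\varepsilon}\big)\to0 .$$
It attains $\alpha$ *with guaranteed accuracy* if for all $\beta\in B$, $\varepsilon>0$ and $p\ge1$
$$\sup_{F\in\mathscr H_\beta}\big(E_F|\hat\gamma_n-\gamma|^{2p}\big)^{1/(2p)}=O(n^{-\alpha(\beta)+\varepsilon}).$$

Define the windows
$$W(\beta)=[\alpha(\beta)/\beta,\ 1-2\alpha(\beta)]\subset(0,1).$$
At the level $y=t\gamma^{-1}\log n$, the remainder in (1) is $O(n^{-\beta t})$ and the relative noise of the count is of order $n^{-(1-t)/2}$. Both powers are at most $n^{-\alpha(\beta)}$ exactly when $t\in W(\beta)$.

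Let $M\le\infty$ be the least size of a set meeting every $W(\beta)$, $\beta\in B$. It equals the supremum of the sizes of pairwise disjoint families of windows. This is classical for finitely many intervals and follows in general by compactness.

**Theorem 1** *Let $B=\{\beta\}$, $k\ge2$ and $q=(\gamma_+/\gamma_-)^{1/\lfloor k/2\rfloor}$. For one-stage designs with $k$ levels that do not use the pilot, the largest attainable exponent is $\beta/(2\beta+q)$, both in probability and with guaranteed accuracy.*

**Theorem 2** *Consider designs with a fixed number $k$ of levels.*

*(i) The function $\alpha$ is attainable with guaranteed accuracy if and only if $k\ge2M$. One stage is then enough.*

*(ii) It is attainable in probability in one stage if and only if $k\ge 2M$.*

*(iii) It is attainable in probability if and only if $k\ge\min(2M,M+2)$. Two stages are then enough.*

For the last theorem fix $0<\beta_-<\beta_+<\infty$ and put
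$$L=\log\log n,\quad \nu=\log L,\quad \psi_n(\beta)=(L/n)^{\frac{\beta}{2\beta+1}},\quad D=\frac1{2\beta_-+1}-\frac1{2\beta_++1}.$$
The requirement is now
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\beta\in[\beta_-,\beta_+]}\ \sup_{F\in\mathscr H_\beta}P_F\big(|\hat\gamma_n-\gamma|>K\psi_n(\beta)\big)=0. \tag{2}$$

**Theorem 3** *If designs with $k_n$ levels and any number of stages satisfy (2), then*
$$k_n\ge(1-o(1))\frac{D\log n}{\log\log\log n}.$$
*There are two-stage designs satisfying (2) with $k_n\sim D\log n/\log\log\log n$. For one-stage designs, (2) implies $\liminf k_n/\log n>0$, and $O(\log n)$ levels suffice.*

## 3 Estimation of the tail index

Below, $n$ is large and $c,C$ are positive constants that do not depend on $n$ or $F$. An event is *negligible* if its probability decreases faster than every power of $n$, uniformly in $F$. All estimators are finally truncated to $[\gamma_-,\gamma_+]$, so negligible events do not affect the moment bounds. Put
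$$\hat H(y)=-\log\frac{\max(N(y),1)}n,\qquad g(y)=\hat H(y+1)-\hat H(y),\qquad \sigma(y)=\frac{e^{\gamma y/2}}{\sqrt n}.$$
Here $g$ is the ratio statistic of [2, 10].

The count $N(y)$ is binomial, and its mean is within a factor $e^{2A}$ of $\sigma^{-2}(y)$. For fixed $t<1$, the Chernoff inequality gives
$$P\big(|\hat H(y)-H(y)|>x\sigma(y)\big)\le2e^{-cx^2},\qquad 0\le\gamma y\le t\log n,\quad 1\le x\le\log n. \tag{3}$$

In the pilot, the count at level $y^0=L/(2\gamma_+)$ has mean at least $c\log^{3/2}n$. Outside a negligible event it is within a factor 2 of its mean. Dividing the pilot version of $\hat H(y^0)$ by $y^0$ and truncating, we get $\tilde\gamma\in[\gamma_-,\gamma_+]$ with
$$|\tilde\gamma-\gamma|\le C/L. \tag{4}$$
Whenever the pilot is used, we argue conditionally on a pilot satisfying (4). The auxiliary variables $U_i$ are independent and uniform on $[0,1]$.

Write $[x\pm r]=[x-r,x+r]$. We repeatedly use the following fact: projection onto a closed interval that meets $[\gamma\pm r]$ maps $[\gamma\pm r]$ into itself.

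### 3.1 Levels fixed in advance

Let $h=\lfloor k/2\rfloor$. Query $y_i$ and $y_i+1$, where
$$y_i=\frac{\log n}{(2\beta+q)\gamma_-q^{i-1}},\qquad i=1,\dots,h.$$
By (1) and (3), $\hat H(y_h)/y_h=\gamma+O(1/\log n)$ outside a negligible event. Choose $i$ such that the truncation of this ratio lies in $[\gamma_-q^{i-1},\gamma_-q^i]$, and output $g(y_i)$. Then
$$\frac{\log n}{2\beta+q}-C\le\gamma y_i\le\frac{q\log n}{2\beta+q}+C .$$
For all indices satisfying these inequalities, (1) and (3) give $|g(y_i)-\gamma|\le Cn^{-\beta/(2\beta+q)}\log n$ outside a negligible event. This is the upper bound in Theorem 1.

### 3.2 A bounded number of levels

Let $0<t_1<\dots<t_M<1$ meet all windows. Put
$$y_i=\frac{t_i\log n}{\tilde\gamma}+U_i,\qquad \tau_i=n^{-(1-t_i)/2+1/\sqrt L},\qquad \tau_{M+1}=\infty .$$
For the analysis fix $\beta\in B$. Let $j$ be the largest index with $t_j\in W(\beta)$, and let $\tau=n^{-\alpha(\beta)+1/\sqrt L}$. Then $\tau_j\le\tau\le\tau_{j+1}$.

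By (4), $\gamma y_i=(t_i+O(1/L))\log n$. Hence (1) and (3) show that, outside a negligible event,
$$|\hat H(y)-\ell_F(y)|\le\frac{\max(\tau,\tau_i)}{\log n},\qquad y\in\{y_i,y_i+1\},\quad i\ge j. \tag{5}$$

*A design with $2M$ levels.* Query all $y_i$ and $y_i+1$. Start from $g(y_1)$ and project successively onto $[g(y_i)\pm\tau_i]$, $i=1,\dots,M$. Under (5) the error after step $j$ is at most $2\tau$, and all later intervals contain $\gamma$. So $\alpha$ is attained with guaranteed accuracy in one stage.

*A design with $M+2$ levels, $M\ge2$.* First query $y_1,\dots,y_M$. For $i<M$ let $\ell_i$ be the line interpolating $\hat H$ at $y_i$ and $y_{i+1}$, and let $s_i$ be its slope. Let $I$ be the least $i$ such that
$$|\ell_i(y_l)-\hat H(y_l)|\le\tau_l\quad\text{for all } i+2\le l\le M. \tag{6}$$
The index $M-1$ always qualifies. In the second stage query $y_I+1$ and $y_{I+1}+1$. Project $g(y_I)$ onto $[g(y_{I+1})\pm\tau_{I+1}]$ and then onto $[s_I\pm\tau_{I+2}]$.

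Assume (5). All distances between the $y_i$ are of order $\log n$, so extrapolation multiplies errors by a bounded factor. Thus $j$ satisfies (6) if $j<M$, and in any case $I\le j$. There are three cases.

If $j=I$, then $|g(y_I)-\gamma|\le\tau$ and both intervals contain $\gamma$.

If $j=I+1$, the error after the first projection is at most $2\tau$. The second interval contains $\gamma$. Indeed, if $I+2\le M$, then (5) and (6) give $|\ell_I-\ell_F|\le2\tau_{I+2}$ at both $y_{I+1}$ and $y_{I+2}$, and the distance between these points tends to infinity.

If $j\ge I+2$, the error is at most $\tau+|s_I-\gamma|$, and $|\ell_I(y_j)-\ell_F(y_j)|\le2\tau$ by (5) and (6). For each fixed $i\le j-2$ the line $\ell_i$ does not depend on $U_j$. Conditioning on everything except $U_j$ gives
$$P\big(|s_i-\gamma|>n^\varepsilon\tau,\ |\ell_i(y_j)-\ell_F(y_j)|\le2\tau\big)\le4n^{-\varepsilon}.$$

Summing over $i$, we obtain
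$$P(|\hat\gamma_n-\gamma|>2n^\varepsilon\tau)=O(n^{-\varepsilon}). \tag{7}$$
This proves all the sufficiency statements in Theorem 2.

### 3.3 The adaptive rate

All bounds here are uniform in $\beta\in[\beta_-,\beta_+]$. Write $\psi=\psi_n(\beta)$ and
$$y^*=\Big\lceil\frac{\log(n/L)}{\gamma(2\beta+1)}\Big\rceil,\qquad \mathcal R=\frac{\log n}{\tilde\gamma}\Big[\frac1{2\beta_++1}-\frac1{\sqrt L},\ \frac1{2\beta_-+1}+\frac1{\sqrt L}\Big].$$
Then $\sqrt L\,\sigma(y^*)\asymp\psi$, and $|H-\ell_F|\le A\psi$ on $[y^*,\infty)$. By (4), $y^*$ lies in $\mathcal R$ at distance at least $cL^{-1/2}\log n$ from its ends.

The *anchors* are the multiples of $\lceil\nu^2\rceil$ in $\mathcal R$. The *probes* are the points $i\Delta+U_i$ with $i$ an integer and $i\Delta\in\mathcal R$, where $\Delta=(\nu-10\log\nu)/\tilde\gamma$.

Let $\Omega_n$ be the event that $|\hat H-H|\le C_0\sqrt L\,\sigma$ at all probes and at all integers within distance $2\nu^3$ of $\mathcal R$. There are $O(\log n)$ such points, so $P(\Omega_n)\to1$ by (3) if $C_0$ is large. We work on $\Omega_n$. At these points $\hat\sigma(y):=\max(N(y),1)^{-1/2}\asymp\sigma(y)$. Put
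$$J(y)=[g(y)\pm C_1\sqrt L\,\hat\sigma(y)].$$
For a suitable constant $C_1$, the interval $J(y)$ contains $\gamma$ for every integer $y\ge y^*$ used below, and $J(y^*)$ has length $O(\psi)$.

Projecting any initial value successively onto $J(y)$, for all integers $y\in\mathcal R$ in increasing order, therefore gives (2) in one stage with $O(\log n)$ levels. The following design omits most of these levels.

*First stage.* Query all probes, and query $z$ and $z+1$ for every anchor $z$. Let $\ell_z$ interpolate $\hat H$ at $z$ and $z+1$. For a line $\ell$ put $\|\ell\|_y=|\ell(y)|+|\ell'|$. Let $\hat z$ be the least anchor such that
$$\|\ell_{\hat z}-\ell_z\|_z\le L\hat\sigma(z)\quad\text{for all anchors }z>\hat z.$$
Put $\hat\ell=\ell_{\hat z}$ and let $s$ be its slope. Call a probe $b$ *suspicious* if $|\hat H(b)-\hat\ell(b)|>\nu^5\hat\sigma(b)$. Retain the $\lfloor\nu^{-5}\log n\rfloor$ highest suspicious probes, or all of them if there are fewer.

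*Second stage.* The *block* of a retained probe $b$ is the set of integers in $[b\pm\nu^3]$. Query $y$ and $y+1$ for all $y$ in these blocks. Start from $s$ and treat the retained probes in increasing order. For each of them, project onto $J(y)$ for all $y$ in its block in increasing order, and then onto
$$S(b)=[s\pm\hat\sigma(\lfloor b+\nu^3\rfloor)].$$
The final value is $\hat\gamma_n$. The design uses $(1+o(1))D\nu^{-1}\log n$ probes and $O(\nu^{-2}\log n)$ other levels.

We first bound the error of $\hat\ell$. Let $z^*$ be the first anchor not less than $y^*$. For anchors $z\ge z^*$ we have $\|\ell_z-\ell_F\|_z\le C\sqrt L\,\sigma(z)$. For any line and any $y\ge z$,
$$\frac{\|\ell\|_y}{\sigma(y)}\le(1+y-z)e^{-\gamma(y-z)/2}\,\frac{\|\ell\|_z}{\sigma(z)} .$$
Hence $z^*$ passes the test defining $\hat z$. So $\hat z\le z^*$ and $\|\hat\ell-\ell_F\|_{z^*}\le CL\sigma(z^*)$. Since $L=e^\nu$ and $z^*-y^*\le\lceil\nu^2\rceil$, it follows that
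$$\|\hat\ell-\ell_F\|_y+A\psi=o(\sigma(y))\quad\text{uniformly in }y\ge y^*+\nu^3/2. \tag{8}$$
In particular, $\gamma\in S(b)$ whenever $b\ge y^*$.

By (8), a probe $b\ge y^*+\nu^3/2$ can be suspicious only if $|\hat H(b)-H(b)|>c\nu^5\sigma(b)$. This has probability at most $2e^{-c\nu^{10}}$. There are $O(\nu^3)$ other probes above $y^*$. By the Markov inequality, with probability tending to one all suspicious probes $b\ge y^*$ are retained. Assume this.

Let $b^*$ be the probe with the least index $i$ for which $i\Delta\ge y^*$. Then $y^*\le b^*\le y^*+\Delta+1$. By (4), $e^{\gamma\Delta/2}\sim\nu^{-5}\sqrt L$, and so $\nu^5\sigma(b^*)\le C\psi$.

Suppose that $b^*$ is suspicious. Its block contains $y^*$. After the last projection onto $J(y^*)$, all intervals used contain $\gamma$. The error is therefore $O(\psi)$.

Suppose that $b^*$ is not suspicious. By (3), except with probability $o(1)$, we then have $|\hat\ell(b^*)-\ell_F(b^*)|\le C\psi$. Neither $\hat\ell$ nor the index of $b^*$ depends on the $U_i$. As in Section 3.2, the probability that this case occurs and $|s-\gamma|>K\psi$ is at most $C/K+o(1)$.

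If instead $|s-\gamma|\le K\psi$, the current value lies in $G=[\gamma\pm(K+C)\psi]$ after each retained probe has been treated:

- for a block below $y^*$, we have $S(b)\subset G$;
- for a block containing $y^*$, we have $J(y^*)\subset G$, and the remaining intervals for this probe meet $G$;
- for a block above $y^*$, all its intervals meet $G$.

Thus $P(|\hat\gamma_n-\gamma|>(K+C)\psi)\le C/K+o(1)$. The upper bounds in Theorem 3 are proved.

## 4 Lower bounds

Fix $\gamma^*\in(\gamma_-,\gamma_+)$. Let $u$ be a function on $[0,\infty)$ with $u(0)=0$ and Lipschitz constant at most $\gamma^*/8$. Denote by $F_u$ the law with $H(y)=\gamma^*y+u(y)$, and by $P_u$ the law of all the data under $F_u$. As in [10], $\chi^2(P,Q)=\int(dQ/dP)^2dP-1$.

If two such functions $u,v$ coincide on $[0,z]$ and $|u'-v'|\le\delta\le\gamma^*/4$, then
$$\chi^2(F_u,F_v)\le C\delta^2e^{-\gamma^*z-u(z)}. \tag{9}$$
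Indeed, the log-likelihood ratio at $y=\log x$ vanishes for $y<z$, and its modulus is at most $\delta(2/\gamma^*+y-z)$ for $y>z$. Given $\log X>z$, the excess $\log X-z$ is stochastically smaller than an exponential variable with rate $7\gamma^*/8$. Now use $(e^x-1)^2\le x^2e^{2|x|}$.

Define the *run on $v$* as follows. The pilot is drawn from $F_0$, and a query at $y$ returns $\{i:E_i>\gamma^*y+v(y)\}$, where the $E_i$ are independent standard exponential variables. This corresponds to a main sample from $F_v$. Denote the law by $Q_v$, so that $Q_0=P_0$.

Let $\omega$ collect the pilot, the auxiliary variable and the $E_i$. For fixed $\omega$ the design is deterministic, and the answer at $y$ depends on $v$ only through $v(y)$.

All perturbations below have Lipschitz constants $O(n^{-c})$. By (9) with $z=0$, replacing the pilot law by $F_0$ then contributes a $\chi^2$ divergence $o(1)$. We write $w(y)=\min(1,\max(y,0))$.

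### 4.1 Accuracy in probability

Take disjoint windows $W(\beta_1),\dots,W(\beta_M)$, ordered from left to right. If $M=\infty$, the argument is applied to arbitrarily large finite families. Put $\alpha_i=\alpha(\beta_i)$ and
$$\delta_i=n^{-\alpha_i+\varepsilon},\qquad l_i=\frac{\alpha_i-2\varepsilon}{\beta_i\gamma^*}\log n,\qquad r_i=\frac{1-2\alpha_i+4\varepsilon}{\gamma^*}\log n,\qquad I_i=(l_i,r_i).$$
Choose $\varepsilon>0$ so small that the intervals $[l_i,r_i]\gamma^*/\log n$ are disjoint and lie in $(0,1)$. Then $\delta_1<\dots<\delta_M$ and
$$\delta_i=n^{-\varepsilon}e^{-\beta_i\gamma^*l_i},\qquad n\delta_i^2e^{-\gamma^*r_i}=n^{-2\varepsilon}. \tag{10}$$
If $M\ge2$, add an index $0$ with $l_0=0$, $r_0=r_2$ and $\delta_0=\delta_2\log n$.

Identify $\theta_i=(\theta_{i0},\theta_{i1})\in[-1,1]^2$ with the line $\theta_i(y)=\theta_{i0}+\theta_{i1}y/\log n$. Define
$$u(y)=\sum_i\delta_i\theta_i(y)w(y-l_i),\qquad v(y)=\sum_i\delta_i\theta_i(y)w(y-l_i)w(r_i-y).$$
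The $i$th terms have Lipschitz constants $O(\delta_i)$ and coincide up to $r_i-1$. Replacing them one at a time and using (9) and (10), we get
$$\|P_u-Q_v\|_{TV}\to0\quad\text{uniformly in }\theta. \tag{11}$$

The tail index of $F_u$ is $\gamma=\gamma^*+\sum_i\delta_i\theta_{i1}/\log n$. If $j\ge1$ and $\theta_i=0$ for all $i>j$, then $F_u\in\mathscr H_{\beta_j}$. To see this, note that term $0$ contributes $o(1)$ to the remainder in (1), and only on $[0,1]$. The other terms contribute $O(\delta_j)$, and only on $[0,l_j+1]$. So (1) follows from (10) and $(\gamma-\gamma^*)l_j\to0$.

For a set $S$ of indices, let the $\theta_i$, $i\in S$, be independent and uniform on the square, and let the others vanish. Denote by $Q_S$ the joint law of $\theta$ and the run on $v$.

**Lemma** *Suppose that the designs attain $\alpha$ in probability, and let $j=\max S\ge1$. With $Q_S$-probability tending to one, at least two queries fall in $I_j$ and at least one falls in each $I_i$, $i>j$.*

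*Proof.* By (11), $|\hat\gamma_n-\gamma|\le\delta_jn^{-\varepsilon/2}$ with $Q_S$-probability tending to one. Fix $\omega$ and all $\theta_i$ with $i\ne j$. The level $y$ of the first query in $I_j$, if there is one, does not depend on $\theta_j$. If there is none, take any $y\in I_j$.

On the event that at most one query falls in $I_j$, the output is a function of $\theta_j(y)$. Given $\theta_j(y)$, the accuracy above confines $\theta_{j1}$ to an interval of length $2n^{-\varepsilon/2}\log n$. The map $\theta_j\mapsto(\theta_j(y),\theta_{j1})$ preserves area, and $\theta_j(y)$ is bounded. So this event has probability $o(1)$.

For $i>j$, the event that no query falls in $I_i$ does not depend on $\theta_i$. Its probability is therefore the same under $Q_S$ and $Q_{S\cup\{i\}}$, and it tends to zero by the first part. ∎

In a one-stage design the levels have the same law under all $Q_S$. The lemma with $S=\{1\},\dots,\{M\}$ gives $k\ge2M$. This proves Theorem 2(ii).

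For Theorem 1, suppose that the exponent $\beta/(2\beta+q')$ is attained for some $q'\in(1,q)$. Its window is $[1,q']/(2\beta+q')$. Choose $\lfloor k/2\rfloor+1$ values of $\gamma^*$ in $(\gamma_-,\gamma_+)$ with successive ratios greater than $q'$. For small $\varepsilon$ the corresponding intervals $I_1$ are disjoint. Without the pilot, the law of the levels does not depend on $\gamma^*$. The lemma then gives $k\ge2\lfloor k/2\rfloor+2$, which is impossible. Theorem 1 is proved.

We turn to Theorem 2(iii). For $M=1$ the lemma gives $k\ge2$. Let $M\ge2$ and suppose that $k\le M+1$. Let $T$ be the event that at least three queries fall in $(0,r_2)$ and that, of the first three, two are in $I_1$ and one is in $I_2$.

For $S=\{0,1\}$ the queries required by the lemma exhaust the budget. For $S=\{0,1,2\}$ they leave at most one query for $I_1$. Hence
$$Q_{\{0,1\}}(T)\to1,\qquad Q_{\{0,1,2\}}(T)\to0. \tag{12}$$
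We show that the design cannot distinguish these two cases in time.

Fix $\omega,\theta_1,\theta_2$. In both cases $v=0$ outside $(0,r_2)$. Inside, $v(y)$ depends on $\theta_0$ and $\theta_2$ only through $\theta_0(y)+\phi(y)$, where
$$\phi(y)=\theta_2(y)w(y-l_2)/\log n.$$
This function vanishes on $I_1$ and is $O(1/\log n)$ on $I_2$.

Let $\Theta$ be the set of $\theta_0\in[-1,1]^2$ for which $T$ occurs with parameters $(\theta_0,\theta_1,0)$. In these runs the first level $y'$ in $(0,r_2)$ is constant, and the second level $y''$ is a function of $\theta_0(y')$.

For $\theta_0\in\Theta$, subtract from $\theta_0$ the line interpolating $\phi$ at $y'$ and $y''$, and call the result $\bar\theta_0$. If both levels are in $I_1$, we subtract zero. Otherwise one is in $I_1$ and the other in $I_2$, so $|y'-y''|\ge c\log n$. In either case $|\bar\theta_0-\theta_0|=O(1/\log n)$.

The run with parameters $(\bar\theta_0,\theta_1,\theta_2)$ receives the same answers until its third level in $(0,r_2)$ has been chosen. So $T$ occurs in this run too.

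In the coordinates $(\theta_0(y'),\theta_{01})$, the map $\theta_0\mapsto\bar\theta_0$ shifts the first coordinate by a constant and the second by a function of the first. It is therefore injective and preserves area. The part of $\Theta$ that leaves the square has area $O(1/\log n)$. Integrating over $\omega,\theta_1,\theta_2$ gives
$$Q_{\{0,1,2\}}(T)\ge Q_{\{0,1\}}(T)-O(1/\log n).$$
This contradicts (12) and proves Theorem 2(iii).

### 4.2 Guaranteed accuracy

Keep the intervals $I_j$ and let $k<2M$. For some $j\geq 1$, at most one query falls in $I_j$ with $P_0$-probability at least $1/M$. Divide $[l_j,r_j]$ into $O(n^{\beta_j}\log n)$ closed cells of length at most $n^{-\beta_j}$. For some cell $Z$, the event $V$ that no query falls in $I_j\setminus Z$ satisfies $P_0(V)\ge n^{-\beta_j-1}$.

Let $\zeta(y)$ be $y$ minus its projection onto $Z$, and put
$$u(y)=\frac{\delta_j}{\log n}\zeta(y)w(y-l_j),\qquad v(y)=u(y)w(r_j-y).$$
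The tail index of $F_u$ is $\gamma^*+\delta_j/\log n$. Its remainder in (1) is $O(\delta_j)$ up to $l_j+1$, is $o(n^{-\beta_j})$ from there up to $r_j$, and vanishes afterwards. So $F_u\in\mathscr H_{\beta_j}$, as is $F_0$.

By (9) and (10), $\chi^2(P_u,Q_v)\to0$. The Cauchy–Schwarz inequality then gives $P_u(E)\ge Q_v(E)^2/2$ for all events $E$.

Since $v=0$ outside $I_j\setminus Z$, the runs on $0$ and on $v$ coincide on $V$. Split $V$ according to which of the two tail indices is closer to $\hat\gamma_n$. It follows that under $P_0$ or under $P_u$ the error is at least $\delta_j/(2\log n)$ with probability at least $n^{-2\beta_j-2}/8$. The maximal $L_{2p}$-norm of the error over $\mathscr H_{\beta_j}$ is thus at least
$$c\,n^{-\alpha_j+\varepsilon-(\beta_j+1)/p}/\log n .$$
Some $j$ occurs for infinitely many $n$. Taking $p$ large excludes guaranteed accuracy. Theorem 2 is proved.

### 4.3 A growing number of levels

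Put $x_\beta=\log(n/L)/(2\beta+1)$. These points fill an interval of length $D\log(n/L)$, and
$$\psi_n(\beta)=e^{-\beta x_\beta},\qquad n\psi_n^2(\beta)=Le^{x_\beta}.$$
Let $\mu\in\{0,\nu\}$, and let $d=d_n\to\infty$ with $d\le\nu$. For each $\beta$ define
$$l=\frac{x_\beta-d}{\gamma^*},\qquad r=\frac{x_\beta+d+\mu}{\gamma^*},\qquad\delta=d\,\psi_n(\beta),$$
$$u(y)=\delta(y-l)_+,\qquad v(y)=u(y)w(r-y).$$

The law $F_u$ has tail index $\gamma=\gamma^*+\delta$ and remainder $\delta(l-y)_+$. It belongs to $\mathscr H_\beta$, because $\delta=o(e^{-\beta\gamma l})$ and $\beta\gamma(l-y)\le e^{\beta\gamma(l-y)}$. The function $v$ vanishes outside $(l,r)$, and $u-v$ vanishes up to $r-1$. By (9),
$$n\chi^2(F_u,F_v)+n\chi^2(F_0,F_{u-v})\le CLd^2(d+\mu)^2e^{-d-\mu}. \tag{13}$$
Taking points $x_\beta$ spaced $2d+\mu$ apart, we get $R\sim D\log n/(2d+\mu)$ disjoint intervals $(l,r)$.

*Any number of stages.* Take $\mu=\nu$ and $d=\sqrt\nu$. Then $R\sim D\nu^{-1}\log n$, and the bound (13) tends to zero.

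Suppose that $k_n\le(1-\eta)R$ for some $\eta>0$ and infinitely many $n$. For these $n$, one of the intervals receives no query with $P_0$-probability at least $\eta$. On that event the runs on $0$ and on the corresponding $v$ coincide. Therefore
$$P_0(|\hat\gamma_n-\gamma^*|\ge\delta/2)+P_u(|\hat\gamma_n-\gamma^*-\delta|\ge\delta/2)\ge\eta-o(1).$$
Since $\delta/\psi_n(\beta)\to\infty$, this contradicts (2).

*One stage.* Suppose that $k_n/\log n\to0$ along a subsequence. Take $\mu=0$, and let $d$ grow so slowly that $k_n/R\to0$ along it. The bound (13) is now $o(L)$.

Index the intervals by $j$, and let $\mathcal E_j=\{|\hat\gamma_n-\gamma^*-\delta_j|<\delta_j/2\}$. These events are disjoint, since successive $\delta_j$ have ratio $e^d>3$. Let $\pi_j$ be the probability that the $j$th interval receives a query. It is the same in all runs, and $\sum_j\pi_j\le k_n$.

If the $j$th interval receives no query, the runs on $u_j$ and on $u_j-v_j$ coincide. By (13) and the Cauchy–Schwarz inequality,
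$$P_{u_j}(\mathcal E_j)\le o(1)+\pi_j+\big(e^{o(L)}P_0(\mathcal E_j)\big)^{1/2}.$$
The average of the right side over $j$ is at most $o(1)+k_n/R+(e^{o(L)}/R)^{1/2}$. This tends to zero, because $R=(\log n)^{1-o(1)}$. Again (2) fails, and Theorem 3 is proved.

## 5 Examples

First take $\alpha(\beta)=\lambda\beta/(2\beta+1)$ with $0<\lambda<1$. This is the Hall–Welsh rate for a sample of size $n^\lambda$. With $t=1/(2\beta+1)$ the window is $[\lambda t,\lambda t+1-\lambda]$. For $B=[\beta_-,\beta_+]$ we get $M=\lceil\lambda D/(1-\lambda)\rceil$.

By Theorem 2, for $k\ge3$ the best $\lambda$ is
$$\frac{\lfloor k/2\rfloor}{\lfloor k/2\rfloor+D}\ \text{ with guaranteed accuracy},\qquad \frac{k-2}{k-2+D}\ \text{ in probability}.$$
For $B=(0,\infty)$ the same formulas hold with $D=1$:

| $k$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| guaranteed accuracy | 1/2 | 2/3 | 2/3 | 3/4 | 4/5 | 5/6 |
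| in probability | 1/2 | 2/3 | 3/4 | 4/5 | 6/7 | 8/9 |

The exponents of Theorem 2(iii) are also attained almost surely. Recompute the estimator only when $n$ is a power of 2, and apply the Borel–Cantelli lemma to (7), which holds for both designs of Section 3.2. The $\chi^2$ divergence between the Pareto laws with indices $\gamma$ and $\hat\gamma_n>\gamma/2$ equals $(\hat\gamma_n-\gamma)^2/(\gamma(2\hat\gamma_n-\gamma))$. It is therefore $o(n^{-2\alpha(\beta)+\varepsilon})$ almost surely for every $\varepsilon>0$. For $k\ge5$ in this example, no design with guaranteed accuracy at the same exponents exists, so this rate cannot be obtained from bounds on all moments.

Finally, the divergence rate in Theorem 1 of [10] corresponds to $\alpha(\beta)=\beta/(2\beta+2)$. Its windows are $[1/(2\beta+2),1/(\beta+1)]$. By Theorem 2(i), attaining it with guaranteed accuracy for unknown $\beta\in[\beta_-,\beta_+]$ takes exactly
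$$2\Big\lceil\log_2\frac{\beta_++1}{\beta_-+1}\Big\rceil$$
thresholds after the pilot. If $\beta$ has no upper bound, no bounded number of thresholds attains it, even in probability.
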